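# Representing Semigroup Kernels on Measures by Coin Tossing

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Cuturi and Vert's *Semigroup Kernels on Finite Sets* describes the bounded positive definite (p.d.) functions of a finite measure as Laplace transforms over non-negative continuous functions. We show that this statement is false on every nonempty space, so that it cannot be proved as printed. Adding a continuity assumption does not save it. It becomes true, with unchanged hypotheses and with uniqueness, once the domain of integration is enlarged. We give a short proof of the corrected theorem which tosses finitely many coins and quotes only the theorems of Stone–Weierstrass and Riesz. We then represent weakly continuous kernels by random functions and prove the parts of the original statement which are valid.

## 1 Introduction

Consider objects, such as texts or images, which are described by lists of components taken in a Hausdorff space $\mathcal X$. A list can be stored as an element of the set $\mathcal S=M_+^b(\mathcal X)$ of finite positive Radon measures, and merging two lists then amounts to adding two measures. A kernel which sees only the merged list comes from a function $\varphi:\mathcal S\to\mathbb R$ that is *positive definite*, meaning that $\sum_{i,j}c_ic_j\varphi(\mu_i+\mu_j)\ge0$ for all finite families $\mu_i\in\mathcal S$, $c_i\in\mathbb R$. Write $\mu[f]=\int f\,d\mu$ and $|\mu|=\mu(\mathcal X)$, and give the set $C^+(\mathcal X)$ of continuous functions $\mathcal X\to[0,\infty)$ the topology of pointwise convergence. Cuturi and Vert [1, Theorem 1] make the following claim.

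**(CV)** *Among bounded functions $\varphi$ on $\mathcal S$ with $\varphi(0)=1$, the p.d. ones are exactly those of the form*

$$\varphi(\mu)=\int_{C^+(\mathcal X)}e^{-\mu[f]}\,d\nu(f)\tag{1}$$

*with $\nu$ a positive Radon measure, and $\varphi$ determines $\nu$.*

Their sketch has two parts. It first quotes the theorem of Lindahl and Maserick [2] and of Berg, Christensen and Ressel [3], according to which a bounded p.d. function on an Abelian semigroup is a unique mixture of bounded *semicharacters*, that is, functions with $\rho(0)=1$ and $\rho(\mu+\mu')=\rho(\mu)\rho(\mu')$. The proofs we know of that theorem use extreme points and the Krein–Milman theorem as in [4, Section 4.2], Gelfand or spectral theory, or general solutions of compact moment problems as in [5, 6]. The sketch then identifies the bounded semicharacters with elements of $C^+(\mathcal X)$, and this identification is wrong.

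Integral representations are taken up again in [7], and Laplace transforms on infinite-dimensional cones are studied in [8, 9]. Our counterexamples concern the statement in [1] only, and we do not claim to be the first to notice its failure.

We start with the counterexamples (Section 2). We then correct the theorem and prove it without any of the general results above (Section 3). The case of weakly continuous kernels leads to a representation closer to (1) (Section 4), after which we return to what is true in (CV) (Section 5).

## 2 Kernels with no representation on continuous functions

Two simple facts will be used throughout. First, a mixture $\varphi(\mu)=\mathbb E\,\rho(\mu)$ of semicharacters with values in $[0,1]$ is p.d., because

$$\sum_{i,j}c_ic_j\varphi(\mu_i+\mu_j)=\mathbb E\Big(\sum_ic_i\rho(\mu_i)\Big)^2\ge0.\tag{2}$$

Second, a Radon probability on a cube $[0,1]^I$ is determined by its moments, by the Stone–Weierstrass theorem. If $\varphi(\mu)=\mathbb E\,e^{-\mu[F]}$ for a random function $F\ge 0$, the moments of $(e^{-F(x_1)},\dots,e^{-F(x_d)})$ are the numbers $\varphi(\sum_i k_i\delta_{x_i})$, $k_i\in\mathbb N$. Hence *$\varphi$ determines the finite-dimensional laws of $F$.*

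The *weak topology* on $\mathcal S$ is the coarsest one making $\mu\mapsto\mu[g]$ lower semicontinuous (l.s.c.) for every bounded l.s.c. function $g$. In particular $\mu\mapsto\mu[g]$ is continuous when $g$ is bounded and continuous.

**Proposition 1.** *(a) If $\mathcal X$ is nonempty, there is a bounded p.d. function with $\varphi(0)=1$ which has no representation (1).*

*(b) If $\mathcal X$ is metrizable and is not a countable discrete space, this function can be chosen weakly continuous.*

Part (a) already refutes (CV), through a semicharacter which the sketch overlooks. Part (b), which applies to $[0,1]$ and to $\mathbb R^d$, shows that the trouble is more than a forgotten continuity hypothesis: a mixture of discontinuous semicharacters can be continuous.

*Proof of Proposition 1.* (a) Let $\varphi(0)=1$ and $\varphi(\mu)=0$ for $\mu\ne0$. This is a semicharacter, so it is p.d. A measure $\nu$ satisfying (1) would have mass $1$, and would give $\varphi(\delta_x)=\int e^{-f(x)}d\nu(f)>0$.

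(b) Suppose first that some point $x$ is not isolated. Choose points $x_n$ whose distances $r_n>0$ to $x$ satisfy $r_{n+1}\le r_n/3$. The continuous functions $g_n=\max(0,1-2\,\mathrm{dist}(\cdot,x_n)/r_n)$ are positive on disjoint balls, with $g_n(x_n)=1$ and $g_n(x)=0$. Let $F=\sum_n\xi_ng_n$, where the $\xi_n$ are independent Bernoulli variables of mean $1/n$, and consider the p.d. function

$$\varphi(\mu)=\mathbb E\,e^{-\mu[F]}=\prod_{n\ge1}\Big(1-\frac{1-e^{-\mu[g_n]}}{n}\Big).$$

The $N$-th partial product is weakly continuous and differs from $\varphi(\mu)$ by at most $\sum_{n>N}\mu[g_n]/n\le|\mu|/N$. The convergence is thus locally uniform, and $\varphi$ is weakly continuous.

If $\nu$ satisfied (1), then under $\nu$ the function $f$ would have the finite-dimensional laws of $F$. Almost surely we would have $f(x)=0$ and, by the second Borel–Cantelli lemma, $f(x_n)=1$ for infinitely many $n$. This contradicts the continuity of $f$.

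Suppose now that $\mathcal X$ is discrete and uncountable. Every $\mu\in\mathcal S$ has countable support. Take independent standard exponential variables $F(x)$, so that

$$\varphi(\mu)=\mathbb E\,e^{-\mu[F]}=\prod_x(1+\mu\{x\})^{-1}.$$

For every finite set $A$,

$$|\varphi(\mu)-\varphi(\mu')|\le\sum_{x\in A}|\mu\{x\}-\mu'\{x\}|+\mu(A^c)+\mu'(A^c).$$

As $\mu'\to\mu$ weakly, the right side tends to $2\mu(A^c)$, which can be made arbitrarily small. So $\varphi$ is weakly continuous.

Let $\nu$ satisfy (1) and let $H\subset C^+(\mathcal X)$ be compact. Every coordinate is bounded on $H$, so some integer $b$ bounds infinitely many of them. The coordinates are independent standard exponentials under $\nu$, hence $\nu(H)\le(1-e^{-b})^k$ for every $k$. All compact sets are therefore null, which is impossible for a Radon probability. $\square$

## 3 Coin tossing and the integral representation of bounded p.d. functions

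Let $\mathcal L$ be the set of maps $L:\mathcal S\to[0,\infty]$ such that $L(0)=0$ and $L(\mu+\mu')=L(\mu)+L(\mu')$, with the topology of pointwise convergence. Such compactifications of dual cones appear for instance in [10]. Each $f\in C^+(\mathcal X)$ gives an element $\mu\mapsto\mu[f]$ of $\mathcal L$. The corrected theorem keeps all the hypotheses of (CV), and $\mathcal X$ is any Hausdorff space.

**Theorem 1.** *Let $\varphi:\mathcal S\to\mathbb R$ be bounded, with $\varphi(0)=1$. Then $\varphi$ is p.d. if and only if*

$$\varphi(\mu)=\int_{\mathcal L}e^{-L(\mu)}\,d\nu(L)\qquad(\mu\in\mathcal S)\tag{3}$$

*for a positive Radon measure $\nu$ on $\mathcal L$. This measure is unique and is a probability.*

The idea is to read $\varphi(\mu_1+\dots+\mu_m)$ as the probability that $m$ dependent coins, labelled $\mu_1,\dots,\mu_m$, all show heads. The quantity $e^{-L(\mu)}$ then appears as the frequency of heads among many coins labelled $\mu$.

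*Proof.* The substitution $\rho=e^{-L}$ identifies $\mathcal L$ with the closed set of semicharacters in the compact cube $Q=[0,1]^{\mathcal S}$. If (3) holds, then $\varphi$ is p.d. by (2). Moreover $\nu$ has the moments

$$\int\rho(\mu_1)\cdots\rho(\mu_m)\,d\nu(\rho)=\varphi(\mu_1+\dots+\mu_m)\qquad(m\ge0),\tag{4}$$

so it is unique and has mass $1$. Conversely, assume that $\varphi$ is p.d.

*Step 1: the coins.* Consider the formal sums $a=\sum_\mu a_\mu T^\mu$ with absolutely summable real coefficients. They form a commutative ring under the rule $T^\mu T^{\mu'}=T^{\mu+\mu'}$, with unit $1=T^0$. Since $\varphi$ is bounded we can set $\Phi(a)=\sum_\mu a_\mu\varphi(\mu)$. Then

$$\Phi(a^2)=\sum_{\mu,\mu'}a_\mu a_{\mu'}\varphi(\mu+\mu')\ge0,$$

as a limit of finite sums of the same form. The Taylor coefficients of $\sqrt{1-t}=\sum_kb_kt^k$ are absolutely summable, so both

$$T^\mu=(T^{\mu/2})^2\qquad\text{and}\qquad1-T^\mu=\Big(\sum_kb_kT^{k\mu}\Big)^2$$

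are squares in this ring. A product of squares is a square. Thus for any list $\mu_1,\dots,\mu_N$, repetitions allowed, and any $\varepsilon\in\{0,1\}^N$,

$$P(\varepsilon):=\Phi\Big(\prod_{i:\,\varepsilon_i=1}T^{\mu_i}\prod_{i:\,\varepsilon_i=0}(1-T^{\mu_i})\Big)\ge0.$$

Summing over a coordinate $\varepsilon_i$ removes its factor, since $T^{\mu_i}+(1-T^{\mu_i})=1$. Hence for every $I\subset\{1,\dots,N\}$,

$$P(\varepsilon_i=1\text{ for all }i\in I)=\varphi\Big(\sum_{i\in I}\mu_i\Big).\tag{5}$$

Taking $I=\emptyset$ shows that $P$ is a probability.

*Step 2: the frequencies.* Let $\Lambda$ be the linear form on polynomials in the coordinates of $Q$ which sends each monomial $\rho(\mu_1)\cdots\rho(\mu_m)$ to $\varphi(\mu_1+\dots+\mu_m)$. Fix a polynomial $p$. Apply Step 1 to a list containing $n$ copies of each measure that occurs in $p$, and let $Y_n(\mu)\in[0,1]$ be the average of the $n$ coins $\varepsilon_i$ labelled $\mu$.

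A product $Y_n(\mu_1)\cdots Y_n(\mu_m)$ is an average of $n^m$ products of $m$ coins. A proportion at most $\binom m2/n$ of these use some coin twice. By (5), all the others have expectation $\varphi(\mu_1+\dots+\mu_m)$. Therefore $\mathbb E\,p(Y_n)\to\Lambda(p)$, and so

$$\min_Qp\le\Lambda(p)\le\max_Qp.$$

By the Stone–Weierstrass theorem, $\Lambda$ extends to a positive linear form on $C(Q)$. By the Riesz theorem, this form is integration against a Radon probability $\nu$ on $Q$, which thus satisfies (4).

*Step 3: the support.* Expanding the square and using (4) gives

$$\int\big(\rho(\mu+\mu')-\rho(\mu)\rho(\mu')\big)^2d\nu(\rho)=(1-2+1)\,\varphi(2\mu+2\mu')=0,$$

and likewise $\int(\rho(0)-1)^2d\nu=0$. These integrands are continuous and non-negative, so they all vanish on the support of $\nu$. The support, which has full mass because $\nu$ is Radon, is therefore contained in $\mathcal L$. The case $m=1$ of (4) is now (3). $\square$

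The simplification lies in what the proof does without. There is no study of the convex set of p.d. functions, no Hilbert space, no spectrum, and no appeal to a solved moment problem. Nor does the gain come from the choice of semigroup. On any Abelian semigroup with identity involution, the squares $(1\pm T^\mu)/2$ give coins with values $\pm1$ such that $\mathbb E\prod_{i\in I}\varepsilon_i=\varphi(\sum_{i\in I}\mu_i)$. Steps 2 and 3, carried out on $[-1,1]^{\mathcal S}$, then prove the general theorem which [1] quotes.

Theorem 1 itself is a case of that known theorem [2, 3], and the ingredients of our proof are classical. The square root series is the usual tool for positive forms on Banach algebras. The weights $P(\varepsilon)$ are those of Hausdorff's moment problem, treated in several variables in [11] and on algebras in [12]. Their positivity, called complete monotonicity, is known to be equivalent to bounded positive definiteness when elements can be halved [4, Section 4.6]. Passing to frequencies is de Finetti's idea, whose links with semigroups are developed in [13]. We have only arranged these into a direct argument.

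The next result shows that, on the usual spaces, the correction consists in replacing $C^+(\mathcal X)$ by its closure in $[0,\infty]^{\mathcal S}$. Note that every $L\in\mathcal L$ is increasing. It also satisfies $L(t\mu)=tL(\mu)$ for $t>0$, by additivity when $t$ is rational and then by monotonicity.

**Proposition 2.** *If $\mathcal X$ is completely regular, the maps $\mu\mapsto\mu[f]$ with $f\in C^+(\mathcal X)$ bounded are dense in $\mathcal L$.*

*Proof.* Fix $L\in\mathcal L$, measures $\mu_1,\dots,\mu_d$ and $N>0$. Let $J=\{i:L(\mu_i)=\infty\}$, and put $v_i=N$ for $i\in J$ and $v_i=L(\mu_i)$ otherwise. Consider the convex cone of vectors $(\mu_i[f]-u_i)_{i\le d}$, where $f\in C^+(\mathcal X)$ is bounded and $u\ge0$ vanishes outside $J$. Since $N$ is arbitrary, it suffices to show that $v$ lies in the closure of this cone.

If it does not, some $c\in\mathbb R^d$ has non-negative inner product with every vector of the cone, while $c\cdot v<0$. Then $c_i\le0$ on $J$. Moreover the measures $\alpha=\sum_{c_i>0}c_i\mu_i$ and $\beta=\sum_{c_i<0}|c_i|\mu_i$ satisfy $\alpha[f]\ge\beta[f]$ for all such $f$. For compact $K$, complete regularity gives $\alpha(K)=\inf_{f\ge\mathbf 1_K}\alpha[f]\ge\beta(K)$, so $\alpha\ge\beta$. Hence

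$$\sum_{c_i>0}c_iv_i=L(\alpha)\ge L(\beta)\ge\sum_{c_i<0}|c_i|v_i,$$

which contradicts $c\cdot v<0$. $\square$

## 4 Continuous kernels represented through random functions

When $\varphi$ is weakly continuous, the functionals $L$ can be replaced by actual functions on $\mathcal X$, which is again any Hausdorff space. Call *measurable random function* a map $F:\Omega\times\mathcal X\to[0,\infty)$, with $\Omega$ a probability space, which is jointly measurable on $\Omega\times K$ for each compact $K$. Every $\mu\in\mathcal S$ is carried by a countable union of compact sets, so $\mu[F]$ is a random variable in $[0,\infty]$. We say that $F$ is *continuous in probability* if $F(y)\to F(x)$ in probability whenever $y\to x$.

**Theorem 2.** *Let $\varphi:\mathcal S\to\mathbb R$ be bounded and weakly continuous, with $\varphi(0)=1$. Then $\varphi$ is p.d. if and only if*

$$\varphi(\mu)=\mathbb E\,e^{-\mu[F]}\qquad(\mu\in\mathcal S)\tag{6}$$

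*for a measurable random function $F$ which is continuous in probability. The finite-dimensional laws of $F$ are unique.*

By Proposition 1(b), one cannot ask for continuous paths. The proof adapts Doob's construction of measurable modifications [14]. It then approximates $\mu$ by atomic measures, as [1] intended, choosing these by random sampling.

*Proof.* Sufficiency and uniqueness were noted in Section 2. Let $\varphi$ be p.d., take $\Omega=(\mathcal L,\nu)$ from Theorem 1, and put $Z_x=e^{-L(\delta_x)}$. By weak continuity,

$$\nu(Z_x>0)=\lim_k\mathbb E\,Z_x^{1/k}=\lim_k\varphi(\delta_x/k)=1,$$

and the pseudometric $d$ defined by

$$d(x,y)^2=\mathbb E(Z_x-Z_y)^2=\varphi(2\delta_x)-2\varphi(\delta_x+\delta_y)+\varphi(2\delta_y)$$

tends to $0$ as $y\to x$. Thus $L(\delta_x)$ is almost surely finite and is continuous in probability, and open $d$-balls are open in $\mathcal X$.

*A measurable version.* Well-order $\mathcal X$. Given $n$, let $B_y$ be the open $d$-ball of centre $y$ and radius $2^{-n}$, and let $\pi_n(x)$ be the first $y$ such that $x\in B_y$. The level sets $B_y\setminus\bigcup_{y'<y}B_{y'}$ of $\pi_n$ are Borel.

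On a compact set $K$, the map $\pi_n$ takes only countably many values. Indeed $(K,d)$ is compact, so it has a countable base. For each value $y=\pi_n(x)$ with $x\in K$, choose a basic set $U$ with $x\in U\subset B_y$. Then $U$ determines $y$, as the first point whose ball contains $U$.

It follows that $(L,x)\mapsto L(\delta_{\pi_n(x)})$ is jointly measurable on $\Omega\times K$. Define the measurable random function $F(x)$ to be $\limsup_nL(\delta_{\pi_n(x)})$ when this is finite, and $0$ otherwise. For fixed $x$ we have $\sum_n\mathbb E(Z_{\pi_n(x)}-Z_x)^2\le\sum_n4^{-n}<\infty$, so $Z_{\pi_n(x)}\to Z_x$ almost surely. Hence $F(x)=L(\delta_x)$ almost surely. In particular $F$ is continuous in probability, and (3) gives (6) for every finitely supported measure.

*General measures.* Let $\mu\ne0$. Draw $x_1,x_2,\dots$ independently from $\mu/|\mu|$, within a countable union of compact sets carrying $\mu$, and put $\mu_n=\frac{|\mu|}n\sum_{i\le n}\delta_{x_i}$.

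For each $k$, the inequality $|\varphi-\varphi(\mu)|<1/k$ holds on a neighbourhood of $\mu$ defined by finitely many conditions $\mu'[g]>c$, with $g$ bounded and l.s.c. The strong law of large numbers, applied to these countably many functions $g$, shows that $\varphi(\mu_n)\to\varphi(\mu)$ for almost every sample.

The strong law holds for non-negative variables even when the mean is infinite. So for each fixed $L$, we also have $\mu_n[F]\to\mu[F]$ for almost every sample. By Fubini's theorem, for almost every sample this convergence holds $\nu$-almost surely. Choose a sample with both properties. Dominated convergence gives

$$\varphi(\mu)=\lim_n\varphi(\mu_n)=\lim_n\mathbb E\,e^{-\mu_n[F]}=\mathbb E\,e^{-\mu[F]}.\qquad\square$$

## 5 The original statement revisited

Only the existence of $\nu$ fails in (CV), and the kernels built in [1] do not rely on that part. The other two assertions hold on every Hausdorff space. To check that the integral (1) makes sense, we use a theorem of Grothendieck [15]: *if $K$ is compact Hausdorff and $H\subset C(K)$ is uniformly bounded and compact for pointwise convergence, then integration against any finite Radon measure on $K$ is continuous on $H$ for pointwise convergence.*

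**Proposition 3.** *For every Radon probability $\nu$ on $C^+(\mathcal X)$, formula (1) defines a bounded p.d. function with $\varphi(0)=1$, and this function determines $\nu$.*

*Proof.* Given $\mu$, take increasing compact sets $K_n$ with $\mu(K_n)\to|\mu|$. Let $H\subset C^+(\mathcal X)$ be compact. Grothendieck's theorem, applied to the image of $H$ under $f\mapsto\min(f,n)|_{K_n}$, shows that $f\mapsto\int_{K_n}\min(f,n)\,d\mu$ is continuous on $H$. The limit $f\mapsto\mu[f]$ is therefore Borel on each such $H$, hence $\nu$-measurable. Positive definiteness follows from (2).

The map $j(f)=e^{-f}$ is a continuous injection of $C^+(\mathcal X)$ into $[0,1]^{\mathcal X}$. The image measure $j_*\nu$ is Radon and has moments $\varphi(\delta_{x_1}+\dots+\delta_{x_m})$, so it is determined by $\varphi$. The same is then true of $\nu(H)=j_*\nu(j(H))$ for every compact $H$, and hence of $\nu$. $\square$

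**Corollary 1.** *Let $\mathcal X$ be metrizable. Statement (CV), restricted to weakly continuous functions $\varphi$, holds if and only if $\mathcal X$ is discrete and at most countable.*

*Proof.* Necessity is Proposition 1(b). If $\mathcal X$ is discrete and at most countable, then $C^+(\mathcal X)=[0,\infty)^{\mathcal X}$ is a Polish space. The law of the random function of Theorem 2 is thus a Radon measure, and it satisfies (1). Proposition 3 gives the converse and uniqueness. $\square$

For continuous kernels, the original formula is therefore correct for bags of words over a finite or countable vocabulary. For clouds of points in $\mathbb R^d$ it has to be replaced by (3) or (6).
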